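# Causal Paths Determine the Cost of Reinforcement Learning With Bagged Decision Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning (RL) on a causal directed acyclic graph (DAG) that repeats from one bag of decision times to the next. Each variable takes $N$ values, and the learner can sample from the mechanism of each variable. We ask which power of $N$ is required for near-optimal control when polynomial dependence on the number of actions, the horizon and the inverse accuracy is allowed. We answer this question for every DAG. The number of samples has exponent $s$ and the running time has exponent $p$, where $s$ and $p$ count vertex-disjoint causal paths that start in the distant past. One algorithm attains both exponents. The sample lower bound is unconditional, and the time lower bound assumes the strong exponential time hypothesis (SETH). Both exponents can be far below the dimension of the state built from the DAG, and the gap between them can be arbitrarily large. For the mobile health DAG of Gao et al. (2025), the state has $2K+1$ coordinates, while $s=p=2$.

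## 1 INTRODUCTION

A causal DAG is supposed to make RL easier. The usual way to use one is to read off a Markov state and then run an algorithm for Markov decision processes (MDPs). With $w$ state variables of $N$ values each, tabular methods then cost at least $N^w$. Algorithms for factored MDPs lower the number of samples, but their general guarantees rely on a planner for the full state space. This leaves a basic question open: given a particular DAG, how much can any algorithm gain from it?

Our starting point is the work of Gao et al. (2025) on bagged decision times. In their mobile health application, a day is a bag with $K$ decisions, and a few slowly changing variables connect one day to the next. They construct a state from the DAG and argue that a smaller state should be easier to learn from. Their state mixes variables that last for a few hours with variables that last for the whole study. We show that only the second kind determines the exponent of $N$, and we identify exactly how.

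**Main Contributions.** We determine the sample and time exponents of simulator-based RL on every periodic DAG, including every factored MDP structure with additive rewards. (1) *Classification.* We define two integers $s\le p$ from the graph and prove that they are the optimal exponents (Theorem 4.2). The graph is arbitrary: it may have several actions and rewards per bag, edges within a bag, and any in-degree. (2) *Algorithm.* A sampled dynamic program attains both exponents at once. Its cost is governed by minimum directed cuts, which need not be states or d-separators. (3) *Optimality.* We embed an interactive proof in an arbitrary periodic DAG so that each disjoint path contributes a full factor of $N$. This works even if no action can influence the paths and no reward is affected by more than one of them.

## 2 RELATED WORK

**Causality-Based State Construction.** Gao et al. (2025) build states from a dynamical Bayesian sufficient statistic. Xu et al. (2026) give a procedure that returns a minimal Markov state of a longitudinal DAG, and Liu et al. (2026) use a weekly bottleneck state in algorithm design. These works do not bound the cost of all algorithms that know the DAG. Our lower bounds do.

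**Factored MDPs.** Osband and Van Roy (2014), Tian et al. (2020) and Chen et al. (2021) bound regret in terms of the sizes of parent sets. They use a planning oracle or value iteration on the full state space, and Tian et al. note that efficient approximate planning is not understood. Planning is hard when the graph is part of the input (Lusena et al., 2001). Allender et al. (2002) connect its hardness to Arthur–Merlin games, a connection that goes back to Papadimitriou (1985). Chen and Giménez (2010) classify the causal graphs for which deterministic planning is tractable. Wehar (2016) proves tight SETH bounds for intersecting automata, which corresponds to one family of deterministic, fully controlled graphs. To our knowledge, no earlier result gives the exponent for each stochastic graph.

**Planning With a Simulator.** Sparse sampling (Kearns et al., 2002) is independent of the number of states but exponential in the horizon. Beck et al. (2023) obtain a cost polynomial in $1/\varepsilon$, with a degree that depends on the action set and the discount factor. Pla et al. (2026) obtain sample bounds that are independent of the number of i.i.d. exogenous contexts. In our classification such contexts add nothing to either exponent, while persistent contexts can add their full dimension.

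**Techniques.** Our algorithm combines sparse sampling with reused samples, in the spirit of Ng and Jordan (2000). Disjoint paths through time also appear in dynamic network flows (Orlin, 1983) and in the rank of finite dynamical systems (Gadouleau, 2018). The lower bounds use the sum-check protocol (Lund et al., 1992) over a grid (Babai et al., 1991), whose small memory is familiar from streaming proofs (Cormode et al., 2011). The algebraic query argument in Appendix B.5 follows Juma et al. (2009) and Aaronson and Wigderson (2009). Our contribution is the graph characterization and the embedding that makes these tools tight on every DAG.

## 3 PERIODIC CAUSAL DAGS

**Definition 3.1 (Periodic DAG).** A periodic DAG $G$ has vertices $(d,j)\in\mathbb Z\times[J]$, ordered lexicographically. We call $d$ the bag and $j$ the position. Each position is an *action* or a *chance variable*, and some chance positions are *rewards*. The edge set is invariant under shifting $d$. Every edge points forward and stays within a bag or enters the next bag. No edge enters an action.

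We write $d(v)$ for the bag of $v$ and $\mathrm{pa}(v)$ for its parents. Every vertex counts as its own ancestor.

A *model* on $G$ gives chance variables the alphabet $[N]$ and actions the alphabet $[A]$, where $N,A\ge2$. It specifies a conditional distribution for each chance position given its parents, shared by all bags. It also specifies the values in bag 0, a discount factor $\gamma\in(0,1)$, and a known function $u:[N]\to[0,1]$. Variables are generated and observed in order, and an action may depend on the whole past. The return is
$$\sum_{\text{rewards } v:\ d(v)\ge1}\gamma^{d(v)-1}u(X_v),$$
where $X_v$ is the value of $v$. Let $H=1/(1-\gamma)$.

**Definition 3.2 (Learner).** A learner is a randomized algorithm that knows $G,N,A,\gamma,u$ and $\varepsilon\in(0,1)$ and chooses the actions. Before each decision it may make *simulator calls*. A call names a chance position and values for its parents, and returns an independent sample in unit time. The learner may keep information between decisions. It is *$\varepsilon$-optimal* if, in every model, its expected return is within $\varepsilon$ of the optimum. Its costs are the worst-case number of calls and the worst-case running time per decision.

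An online algorithm that trains on episodes restarted from bag 0 can be run inside the simulator before the first decision. Our lower bounds therefore also apply to the total training cost of such algorithms.

The graph is fixed throughout, and constants may depend on it. We write $\Lambda$ for a factor of the form $(AH\log_2N/\varepsilon)^{O(1)}$.

## 4 METHODOLOGY

We first define the two exponents and state the main theorem. We then describe the algorithm and the lower-bound construction. All proofs are in Appendix B.

### 4.1 Clusters and Disjoint Paths

**Definition 4.1 (Cluster).** Link an action to a reward whenever it is an ancestor of that reward. A *cluster* is a connected component of this bipartite graph that contains a reward. It is *persistent* if it is infinite. For a cluster $\Gamma$, let $W=W(\Gamma)$ be the set of ancestors of its rewards, and let $W_d$ be the part of $W$ in bag $d$.

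Different clusters may share chance ancestors, but they share no action. A cluster is persistent when delayed effects tie decisions together over an unbounded period.

**Definition 4.2 (Exponents).** Let $\mathrm{flow}(i,Y)$ be the maximum number of vertex-disjoint directed paths from bag $i$ to a set $Y$. For a persistent cluster $\Gamma$, put
$$p(\Gamma)=\min_{i<d}\ \mathrm{flow}(i,W_d),\qquad s(\Gamma)=\max_{\text{chance }v\in W}\ \min_{i<d(v)-1}\ \mathrm{flow}(i,\mathrm{pa}(v)).$$
Let $p=p(G)$ and $s=s(G)$ be the maxima over persistent clusters, or zero if there are none.

Thus $p$ counts the disjoint paths that can run for an arbitrarily long time, and $s$ counts how many such paths can enter a single mechanism. Let $\widetilde B$ be the set of positions with a child in the next bag. It plays the role of the bag separator of Gao et al. (2025).

**Lemma 4.1.** *Each persistent cluster is invariant under a shift by some $g\ge1$ bags. There is a constant $L$ such that each finite cluster lies within $L$ consecutive bags, and each persistent cluster satisfies*
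$$\mathrm{flow}(d-L,W_d)\le p,\qquad \mathrm{flow}(d(v)-L,\mathrm{pa}(v))\le s$$
*for all $d$ and all chance $v\in W$. Moreover $s\le p\le|\widetilde B|$, and $s$ is at most the maximum in-degree.*

### 4.2 The Optimal Exponents

We use the randomized form of SETH (Impagliazzo and Paturi, 2001). It states that for every $\eta>0$ there is a $\kappa$ such that no bounded-error algorithm decides $\kappa$-SAT on $n$ variables in time $O(2^{(1-\eta)n})$.

**Theorem 4.2.** *Let $G$ be any periodic DAG.*

*(a) Algorithm 1 is $\varepsilon$-optimal. It uses at most $N^{s}\Lambda$ calls and $N^{p}\Lambda$ time per decision.*

*(b) If $s\ge1$, no $\varepsilon$-optimal learner uses at most $N^{s-\eta}\Lambda$ calls per decision, for any $\eta>0$ and any degree in $\Lambda$.*

*(c) If $p\ge1$ and SETH holds, no $\varepsilon$-optimal learner uses at most $N^{p-\eta}\Lambda$ time per decision, for any $\eta>0$ and any degree in $\Lambda$.*

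*Parts (b) and (c) hold for every fixed rational $\gamma$, on models with $A=N^{o(1)}$ and $1/\varepsilon=N^{o(1)}$. If $G$ has one reward per bag and each reward is an ancestor of the next, they also hold with $A=2$, $H=(\log N)^{O(1)}$ and $1/\varepsilon=N^{o(1)}$.*

The theorem shows that the exponent gap between computation and sampling on $G$ is exactly $p-s$, under SETH. In part (c) the mechanisms are short programs, and the bound holds even if the learner is given their code.

### 4.3 RL Algorithm

Put $\xi=\varepsilon/(4JH)$ and $D_0=\lceil H\ln(JH/\xi)\rceil$. Consider an action $a$ in bag $d_0$ with cluster $\Gamma$. If $a$ is an ancestor of no reward, it is chosen arbitrarily.

List the vertices of $W$ from $a$ to the end of bag $d_0+D_0-1$ as $v_1=a,v_2,\dots,v_\tau$. The *window* at $v_t$ consists of the values of the vertices of $W$ that precede $v_t$ and lie in bag $d(v_t)-1$ or later. If the window is $y$ and $v_t$ takes the value $z$, write $y\oplus z$ for the next window. Let $c_t=\gamma^{d(v_t)-d_0}$ if $v_t$ is a reward of $\Gamma$, and $c_t=0$ otherwise. Set
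$$m=\left\lceil(\tau JH/\xi)^2\ln\!\big(2\tau(NA)^{2J}JH/\xi\big)\right\rceil .$$

> **Algorithm 1: Dynamic Programming With Stored Samples**
>
> 1. For a chance vertex $v_t$ and parent values $x$, draw samples $f_t(x,1),\dots,f_t(x,m)$ the first time they are needed, and store them.
> 2. Starting from the observed window, evaluate the following recursion with memoization. Set $\widehat U_{\tau+1}=0$. If $v_t$ is an action, set
> $$\widehat U_t(y)=\max_{z\in[A]}\widehat U_{t+1}(y\oplus z).$$
> Otherwise let $x$ be the parent values in $y$, let $z_j=f_t(x,j)$, and set
> $$\widehat U_t(y)=\frac1m\sum_{j=1}^m\big[c_tu(z_j)+\widehat U_{t+1}(y\oplus z_j)\big].$$
> 3. Take an action that attains the maximum at $t=1$.

The algorithm never computes a cut. Samples are stored per mechanism, so branches of the search merge whenever they agree on a directed cut and on the recent sample indices and actions.

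### 4.4 Interactive Proofs Inside a DAG

For the lower bounds, the learner acts as a prover, and the disjoint paths store the random choices of a verifier.

**Definition 4.3 (Register Verifier).** A register verifier has $T$ rounds, $k$ registers of $\lambda$ bits each, and message length $\beta$. In round $i$, the prover sends $a_i\in\{0,1\}^\beta$. The verifier may then toss a public random string and store it in a register chosen in advance. Each register then displays a *readout* of at most $\beta$ bits, which is a function of $i$ and its own content. The prover ends with a message $a_{T+1}$.

The verifier accepts if, for every $i\le T$, designated fields of $a_{i+1}$ equal the readouts of round $i$ and a predicate $\Phi_i(a_i,a_{i+1})$ holds. In a *joint* verifier, the readouts of round $T$ are replaced by a single function of all the registers.

The prover must copy the readouts into its messages. These copies allow registers to be compared even when no vertex of the DAG has access to more than one of them.

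**Lemma 4.3 (Embedding).** *Let $\Gamma$ be a persistent cluster. Take a register verifier with $k=p(\Gamma)\ge1$, or a joint verifier with $k=s(\Gamma)\ge1$. For every $\gamma$ there are a number $D=O(T)$ and a model on $G$ with rewards in $\{0,1\}$ and*
$$\log_2N=\lambda+O(\beta+\log T),\qquad \log_2A=O(\beta+\log T).$$
*Say that a run passes if all rewards in bags $1,\dots,D$ equal one. The model has the following properties.*

*(i) If some prover is always accepted, every $\varepsilon$-optimal learner passes with probability at least $1-\varepsilon\gamma^{-D}$.*

*(ii) No policy passes with probability above the best acceptance probability of a prover.*

*(iii) A call can be answered in time polynomial in $T,\beta,\lambda$, plus $O(1)$ evaluations of readouts and predicates. The model depends on a joint readout only through at most one evaluation per call.*

*If $G$ has one reward per bag and each reward is an ancestor of the next, the same holds with $A=2$ and $D=O(T\beta)$.*

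We now choose the verifier. For a large integer $n$, put
$$b=\lceil\tfrac12\log_2n\rceil,\qquad h=2^b,\qquad \ell=\lceil n/b\rceil,\qquad \delta=h\lceil\log_2n\rceil^2 .$$
Let $q$ be the least power of two with $q\ge2\delta$, and fix $B\subset\mathbb F_q$ of size $h$. Let $\mathcal P$ be the space of polynomials in $\ell$ variables over $\mathbb F_q$ with degree at most $\delta$ in each variable. Write $\Sigma(P)=\sum_{y\in B^\ell}P(y)$.

**Lemma 4.4.** *Fix $k\ge1$. For $P\in\mathcal P$ there is a joint verifier with*
$$T=O(n/\log n),\qquad \beta=\sqrt n\,(\log n)^{O(1)},\qquad \lambda=n/k+o(n).$$
*It depends on $P$ only through one evaluation of $P$ in the joint readout. If $\Sigma(P)=0$, some prover is always accepted. Otherwise every prover is rejected with probability at least $2^{-\ell}$.*

*Suppose that $P$ is a product of $O(n)$ factors, each depending on $O(1)$ variables and computable in polynomial time. Then a verifier that is not joint achieves the same bounds, with polynomial-time readouts and predicates.*

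We accept a small rejection probability in exchange for a field barely larger than $B$. The registers then hold only $n+o(n)$ bits in total, which is what makes the exponents exact.

## 5 APPLICATION

We evaluate the exponents on several graphs. One rule covers most cases. If every position in $\widetilde B$ has an edge to its own next copy, then $p(\Gamma)$ is the number of these positions that occur in $W$. Indeed, their copies form disjoint paths, and they also form a cut.

### 5.1 mHealth Intervention

In Figure 1 of Gao et al. (2025), each of the $K$ decision times has a context, an action and two mediators. Only engagement $E_d$ and the reward $R_d$ have children in the next bag, and each has an edge to its next copy. Hence $p=2$. Since $E_d$ and $R_{d-1}$ are both parents of $R_d$, also $s=2$. The state in their equation (1) has $2K+1$ coordinates at the last decision time, counting the context as one.

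Adding mediators within a day leaves both exponents unchanged, and so do the three misspecified variants of their testbed. Adding an ancestor of the reward that has an edge to its own next copy raises $p$ by one, even if no intervention can affect it.

### 5.2 Other Structures

Each graph below has one action $A_d$ and one reward $R_d$ per bag, and $w\ge2$.

| Structure | $N$-valued state coordinates | $s$ | $p$ |
|---|---|---|---|
| Contexts $X^j_{d-1}\to X^j_d$ for $j\le w$, with $\mathrm{pa}(R_d)=\{A_d,X_d^{1},\dots,X^w_d\}$ | $w$ | $0$ | $0$ |
| The same, with the extra edge $A_{d-1}\to R_d$ | $w$ | $w$ | $w$ |
| A ring, $\mathrm{pa}(X^j_d)=\{X^j_{d-1},X^{j-1}_{d-1},A_d\}$ with $j$ modulo $w$, and $X^1_d\to R_d$ | $w$ | $2$ | $w$ |
| A delay line $Y^{j-1}_{d-1}\to Y^j_d$ for $2\le j\le w$, with $\mathrm{pa}(R_d)=\{R_{d-1},Y^w_{d-1},A_d\}$ | $w+1$ | $1$ | $1$ |

The first two rows show that a single delayed effect can raise both exponents from zero to the full dimension. In the third row, the DAG saves samples but no time. In the last row, both exponents are smaller than the bag separator.

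## 6 DISCUSSION

We have determined, for every periodic DAG, the powers of $N$ that near-optimal control requires in samples and in time. The answer depends on which decisions are linked by delayed effects and on how many disjoint causal paths persist.

The degree of $\Lambda$ grows with the graph. For the DAG in Section 5.1, our bound has the form $N^2(Am)^{O(K)}$. It identifies the dependence on $N$, but it does not make Algorithm 1 practical. The upper bound also uses a simulator, and we do not claim a matching online algorithm. All variables are observed, and the mechanisms are unrestricted, so parametric assumptions can lower the cost.

The lower bounds must let some parameter grow with $N$, since sparse sampling is independent of $N$ when $A$, $H$ and $\varepsilon$ are all fixed. Our instances have $\log(1/\varepsilon)=O(\log N/\log\log N)$. We do not know whether the same exponents hold on every graph when $A$, $H$ and $1/\varepsilon$ are all polylogarithmic in $N$.

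## References

- Aaronson, S. and Wigderson, A. (2009). Algebrization: A new barrier in complexity theory. *ACM Trans. Comput. Theory*.
- Allender, E., Arora, S., Kearns, M., Moore, C. and Russell, A. (2002). A note on the representational incompatibility of function approximation and factored dynamics. *NeurIPS*.
- Babai, L., Fortnow, L., Levin, L. and Szegedy, M. (1991). Checking computations in polylogarithmic time. *STOC*.
- Beck, C., Jentzen, A., Kleinberg, K. and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Chen, H. and Giménez, O. (2010). Causal graphs and structurally restricted planning. *J. Comput. Syst. Sci.*
- Chen, X., Hu, J., Li, L. and Wang, L. (2021). Efficient reinforcement learning in factored MDPs with application to constrained RL. *ICLR*.
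- Cormode, G., Thaler, J. and Yi, K. (2011). Verifying computations with streaming interactive proofs. *PVLDB*.
- Gadouleau, M. (2018). On the rank and periodic rank of finite dynamical systems. *Electron. J. Combin.*
- Gao, D., Lai, H.-Y., Klasnja, P. and Murphy, S. A. (2025). Harnessing causality in reinforcement learning with bagged decision times. *AISTATS*. arXiv:2410.14659.
- Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*
- Juma, A., Kabanets, V., Rackoff, C. and Shpilka, A. (2009). The black-box query complexity of polynomial summation. *Comput. Complexity*.
- Kearns, M., Mansour, Y. and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*.
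- Liu, X., Cho, Y. H., Gullapalli, B. T., Klasnja, P. and Murphy, S. (2026). Causal DAG-guided reinforcement learning for long-term physical activity maintenance. arXiv:2610.36019.
- Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM*.
- Lusena, C., Goldsmith, J. and Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *JAIR*.
- Ng, A. and Jordan, M. (2000). PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*.
- Orlin, J. (1983). Maximum-throughput dynamic network flows. *Math. Programming*.
- Osband, I. and Van Roy, B. (2014). Near-optimal reinforcement learning in factored MDPs. *NeurIPS*.
- Papadimitriou, C. (1985). Games against nature. *J. Comput. Syst. Sci.*
- Pla, C., Richard, H., Abeille, M. and Perchet, V. (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.
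- Tian, Y., Qian, J. and Sra, S. (2020). Towards minimax optimal reinforcement learning in factored Markov decision processes. *NeurIPS*.
- Wehar, M. (2016). *On the Complexity of Intersection Non-Emptiness Problems*. PhD thesis, University at Buffalo.
- Xu, J., Maasch, J. and Gan, K. (2026). From causal graphs to Markovian states: Multi-order state exposure for deep RL. arXiv:2605.07057.

# Supplementary Materials

## A TABLE OF NOTATIONS

| Notation | Meaning |
|---|---|
| $J$, $N$, $A$, $H$ | Positions per bag, alphabet size, action set size, effective horizon |
| $\Gamma$, $W$, $g$ | A cluster, the ancestors of its rewards, its period |
| $s$, $p$ | Sample exponent and time exponent |
| $m$, $\tau$ | Samples per parent configuration, vertices in the lookahead |
| $T$, $k$, $\lambda$, $\beta$ | Rounds, registers, register length, message length |
| $D$ | Number of bags in the embedded proof |
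| $\ell$, $h$, $\delta$, $q$ | Number of polynomial variables, grid size, degree bound, field size |

## B PROOFS OF THE RESULTS IN SECTION 4

### B.1 Proof of Lemma 4.1

Shifts permute the clusters, so there are at most $J$ clusters up to a shift. In particular, the finite ones have bounded span. An infinite cluster contains two vertices at the same position, say $g$ bags apart. It therefore meets its own shift by $g$, and so equals that shift.

A directed path visits every bag between its ends, and every ancestor of $W$ lies in $W$. By shortening paths, we see that $\mathrm{flow}(i,W_d)$ cannot increase when $i$ decreases or $d$ increases. Likewise $\mathrm{flow}(i,\mathrm{pa}(v))$ cannot increase when $i$ decreases.

Every sufficiently long interval of bags contains a shift, by a multiple of $g$, of an interval that attains the minimum defining $p(\Gamma)$. There are only finitely many $v$ up to such shifts. This gives $L$.

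Shortening paths into $\mathrm{pa}(v)$ so that they end in bag $d(v)-1$ shows that $s\le p$. A path can leave a bag only from a position in $\widetilde B$, so $p\le|\widetilde B|$. Disjoint paths into $\mathrm{pa}(v)$ end at distinct parents, which gives the last claim. ∎

### B.2 Proof of Theorem 4.2(a)

**Step 1.** Reduce the loss to gaps within clusters.

The set $W(\Gamma)$ is closed under taking parents, and its actions are exactly those of $\Gamma$. It therefore defines a decision problem of its own, in which we count only the rewards of $\Gamma$. Let $F_\Gamma$ be the optimal conditional expectation of the total return of this problem, given the history so far. It depends only on the part of the history in $W(\Gamma)$. Put $F=\sum_\Gamma F_\Gamma$, so that $0\le F\le JH$.

At a chance vertex, every $F_\Gamma$ has conditional expected increment zero. This is the Bellman equation if the vertex is in $W(\Gamma)$, and it is trivial otherwise. At an action $a$, only the term of its own cluster can change. That term decreases by some amount $\gamma^{d(a)-1}\Delta_a$ with $0\le\Delta_a\le JH$. Also, $F$ converges uniformly to the return. Hence every policy satisfies
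$$\mathbb E[\text{return}]=F(\text{bag }0)-\mathbb E\sum_a\gamma^{d(a)-1}\Delta_a .$$
The optimal value is thus at most $F(\text{bag }0)$. It suffices to show that $\mathbb E[\Delta_a\mid\text{history}]\le\varepsilon/(JH)=4\xi$ at every decision.

**Step 2.** Bound the gap.

Let $U_t$ be defined by the recursion of Algorithm 1, with true expectations in place of sample averages. These functions are deterministic and take values in $[0,JH]$. For the analysis, imagine that all samples $f_t(x,j)$ are drawn in advance.

There are at most $\tau(NA)^{2J}$ pairs $(t,y)$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\xi/(JH)$, every sample average of $z\mapsto c_tu(z)+U_{t+1}(y\oplus z)$ is within $\xi/\tau$ of its mean. On this event, backward induction gives $|\widehat U_t-U_t|\le\xi$ for all $t$.

Truncation after $D_0$ bags lowers an action value by at most $JH\gamma^{D_0}\le\xi$. Hence $\Delta_a\le3\xi$ on this event, and $\mathbb E[\Delta_a\mid\text{history}]\le4\xi$.

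**Step 3.** Count the values that the recursion can reach.

Fix the samples. A *scenario* assigns a value in $[A]$ to each action $v_t$ and an index in $[m]$ to each chance vertex $v_t$. It determines the values of $v_1,\dots,v_\tau$. The values of all vertices before $a$ are fixed, and we give dummy values to negative bags. The recursion visits only windows that arise in some scenario.

Let $Y\subseteq W$ lie in bags $i+1,\dots,d$, within the range of the recursion or before it, and let $k=\mathrm{flow}(i,Y)$. We claim that, as the scenario varies, $Y$ takes at most
$$N^k(Am)^{J(d-i+1)}\tag{1}$$
joint values.

By Menger's theorem, some set $Z$ of $k\le J$ vertices meets every path from bag $i$ to $Y$. Let $Z'$ be the set of vertices that have a path to $Y$ avoiding $Z$. Then $Z'$ lies in bags $i+1,\dots,d$. All parents of $Z'$, and all vertices of $Y$, lie in $Z\cup Z'$.

Proceeding in order, the values on $Z'$ are determined by the values on $Z$ and the scenario on $Z'$. There are at most $(NA)^k$ choices for the former and $(Am)^{J(d-i)}$ for the latter. This proves (1).

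**Step 4.** Bound the costs.

If $\Gamma$ is finite, the vertices $v_t$ lie in at most $L$ bags. There are then at most $(Am)^{JL}$ scenarios, and both costs are at most $\Lambda$.

Suppose that $\Gamma$ is persistent. Apply (1) and Lemma 4.1 with $Y=\mathrm{pa}(v_t)$. At most $N^s(Am)^{J(L+1)}$ parent configurations of $v_t$ are needed, and each costs $m$ calls.

Next, the window at a vertex in bag $d$ is determined by the values on $W_{d-2}$ and the scenario in bags $d-1$ and $d$. By (1), it takes at most $N^p(Am)^{J(L+3)}$ values. Each window needs $O(A+m)$ arithmetic and dictionary operations. Since $m$ and $\tau$ are at most $\Lambda$, both bounds follow. ∎

### B.3 Proof of Lemma 4.3

**Step 1.** Choose a range $C$.

Say that $v$ *sees* $v'$ if $v'$ is an ancestor of $v$ and $d(v)-d(v')\le C$. For a sufficiently large constant $C\ge g$, the following hold.

- (C1) Every vertex of $W$ is seen by a reward of $\Gamma$.
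- (C2) Every reward of $\Gamma$ sees an action.
- (C3) Any two actions of $\Gamma$, in bags $d\le d'$, are joined by a chain of actions of $\Gamma$ in bags $[d-C,d'+C]$. Consecutive actions of the chain are seen by a common reward.

The first two follow from periodicity. For (C3), fix an action $\alpha$ of $\Gamma$ in bags $[0,g)$. In the graph of Definition 4.1, fix a walk from $\alpha$ to its shift by $g$, and a walk from $\alpha$ to each other action of $\Gamma$ in bags $[0,g)$. These finitely many walks have bounded span, and concatenating their shifts gives the required chains.

**Step 2.** Fix a timetable.

Put $M=2C$ and $D=(4T+13)M$. For $1\le i\le T+1$, define intervals of bags
$$I_i=\big(4iM,\ (4i+8)M\big],\qquad I_i^\circ=\big[(4i+1)M,\ (4i+7)M\big].$$
The intervals $I_i$ and $I_{i+2}$ are disjoint.

If the verifier is not joint, choose $k$ disjoint paths from bag $-1$ to $W_{D-1}$. If it is joint, choose a chance vertex $v^*\in W$ that attains $s(\Gamma)$. Shift it by a multiple of $g$ into bags $[(4T+6)M,(4T+6)M+g)$, and choose $k$ disjoint paths from bag $-1$ to $\mathrm{pa}(v^*)$. In both cases, start each path at its last vertex in bag 0. Every remaining path vertex has a parent, so it is a chance vertex.

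Each path carries one register. The toss of round $i$ occurs at the first vertex of the appropriate path in bag $(4i+3)M$. Each readout of round $i$ is displayed at the first vertex of its path in bag $(4i+6)M$. The one exception is a joint readout, which is displayed at $v^*$.

For each display vertex, choose a reward of $\Gamma$ that sees it, called its *inspector*. Also choose an action seen by the inspector, called its *witness*. By (C1) and (C2), the witnesses of round $i$ lie in bags
$$[(4i+5)M,\ (4i+7)M]=I_i^\circ\cap I_{i+1}^\circ .$$

**Step 3.** Define mechanisms that are the same in every bag.

An action consists of a *stamp* in $\{-C,\dots,D\}$ and two *lanes* of $\beta$ bits, numbered 0 and 1. A chance variable has five fields. Ill-formed fields are read as a fixed default.

*Clock.* Chance vertices in bag 0 have clock 0. A later vertex takes the clock of its first chance parent that has one, adds the lag of the edge, and caps the result at $D$. If no parent has a clock, neither does the vertex. Thus every descendant of a chance vertex in bag 0 has clock $\min(d,D)$, where $d$ is its bag. This includes all path vertices, $v^*$ and all inspectors. Each of them can identify itself from its position and clock, so its role can be built into a mechanism shared by all bags.

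*Register.* A path vertex copies the register of its predecessor and performs the toss if one is scheduled. Other vertices leave this field empty.

*Label.* A display vertex writes its readout here. Other vertices leave this field empty. The vertex $v^*$ can compute a joint readout because all the paths end at its parents.

*Record.* A vertex lists the value of each action it sees and the label of each chance vertex it sees, indexed by position and lag. Any other vertex that it sees is a parent or is seen by a parent. So the record can be assembled from the parents' values and the vertex's own label.

*Flag.* The function $u$ returns this bit. A reward sets it to one exactly when the following tests hold.

- (T1) Any two actions that it sees, in bags $d\le d'$ with stamps $\sigma,\sigma'$, satisfy $\sigma'=\min(\sigma+d'-d,D)$.
- (T2) Any two actions that it sees, whose stamps lie in the same $I_i$, agree in lane $i\bmod2$.
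- (T3) For each display of round $i$ that it inspects, the stamp of the witness equals the bag of the witness. Moreover, let $a$ and $a'$ be the witness's lanes $i\bmod2$ and $(i+1)\bmod 2$. Then $a'$ contains the correct copy of the displayed label, and $\Phi_i(a,a')$ holds.

Tests (T1) and (T2) need no clock, and every reward applies them. In bag 0, registers and labels are empty. The actions and records in bag 0 are set as if each action in a bag $d\le0$ had stamp $d$ and zero lanes.

A record has at most $J(C+1)$ entries. This gives the stated alphabet sizes. The paths can be found by a maximum-flow computation on $O(JD)$ vertices, so (iii) also holds.

**Step 4.** Prove (i).

Take a prover that is always accepted. Let every action in bag $d$, in any cluster or none, use the stamp $\min(d,D)$. Let it carry $a_i$ in lane $i\bmod2$ whenever $d\in I_i$, and zeros in any unused lane. This is a valid policy, because the toss of round $i-1$ is observed in bag $(4i-1)M$, before $I_i$ begins.

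All tests hold in all bags, so this policy earns the largest possible return. A run that does not pass loses at least $\gamma^D$. This proves (i).

**Step 5.** Prove (ii).

Given any policy, let $a_i$ be lane $i\bmod2$ of the first action of $\Gamma$ in $I_i^\circ$. That action lies before bag $(4i+2)M$, so it precedes the toss of round $i$. The messages $a_i$ therefore define a randomized prover. We show that this prover is accepted on every run that passes.

By (T3), the witnesses have correct stamps. Join any action of $\Gamma$ in bags $[4M,(4T+12)M]$ to a witness using (C3). The actions of the chain lie in bags $1,\dots,D-1$, and its common rewards lie in bags $1,\dots,D$. For two such actions, (T1) implies that if either stamp is correct, then so is the other. Hence all actions of $\Gamma$ in bags $[4M,(4T+12)M]$ have correct stamps.

Now join two actions of $\Gamma$ in $I_i^\circ$ using (C3). The chain stays in $I_i$, so its stamps lie in $I_i$. By (T2), all its actions agree in lane $i\bmod 2$. Thus every action of $\Gamma$ in $I_i^\circ$ carries $a_i$.

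In particular, each witness of round $i$ carries both $a_i$ and $a_{i+1}$. The tests (T3) then give every acceptance condition of the verifier.

**Step 6.** Treat binary actions.

Suppose there is one reward $R_d$ per bag and that it is an ancestor of $R_{d+1}$. Then $\Gamma$ contains all the rewards, and we may take $g=1$. Every $R_d$ with $d\ge0$ has a clock and sees $R_{d-1}$. Let $\alpha_d$ be the shifts of a fixed action, indexed so that $R_d$ sees $\alpha_d$.

Keep the clocks, registers, labels and records, but let each action be a single bit. Extend the label of $R_d$ by a memory of $O(\beta)$ bits, which it copies from $R_{d-1}$ and updates. Round $i$ now consists of:

1. $C$ idle bags;
2. $\beta$ bags in which $R_d$ appends $\alpha_d$ to its memory, forming $a_i$;
3. one bag for the toss;
4. one bag for the displays;
5. $C$ bags in which the memory collects the readouts, using (C1).

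Choose the paths and $v^*$ as before, for this timetable. The memory keeps the last two messages and the last readouts. Once $a_{i+1}$ is complete, the reward tests the acceptance conditions of round $i$. All other rewards equal one.

The bits of $a_i$ are chosen after the toss of round $i-1$ and before the toss of round $i$. Policies therefore correspond directly to provers, and (i)–(iii) follow with $D=O(T\beta)$. ∎

### B.4 Proof of Lemma 4.4

**Step 1.** Define the joint verifier.

For $i\le\ell$, the message $a_i$ contains a univariate polynomial $f_i$ of degree at most $\delta$. The verifier tosses a uniform $r_i\in\mathbb F_q$, stores it in register $i\bmod k$, and displays it. Take $T=\ell$, and let the joint readout be $(r_\ell,P(r))$, where $r=(r_1,\dots,r_\ell)$.

Using the copied readouts, the predicates check that
$$\sum_{z\in B}f_1(z)=0,\qquad \sum_{z\in B}f_{i+1}(z)=f_i(r_i)\quad(i<\ell),\qquad f_\ell(r_\ell)=P(r).\tag{2}$$
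Each message has $O(\delta\log q)$ bits. Since $\log_2q=b+O(\log\log n)$, we have $\lambda=\lceil\ell/k\rceil\log_2q=n/k+o(n)$.

**Step 2.** Prove completeness and soundness.

Put
$$f_i^*(z)=\sum_{y\in B^{\ell-i}}P(r_1,\dots,r_{i-1},z,y).$$
If $\Sigma(P)=0$, the choice $f_i=f_i^*$ always satisfies (2).

Now let $\Sigma(P)\ne0$. Distinct polynomials of degree at most $\delta$ agree at no more than $q/2$ points, and $r_i$ is drawn after $f_i$ is fixed. So with probability at least $2^{-\ell}$, every $i$ with $f_i\neq f_i^*$ also has $f_i(r_i)\ne f_i^*(r_i)$.

Suppose that (2) holds on this event. The first equation forces $f_1\ne f_1^*$. If $f_i\ne f_i^*$ and $i<\ell$, the second equation forces $f_{i+1}\ne f_{i+1}^*$. Finally $f_\ell(r_\ell)\ne f_\ell^*(r_\ell)=P(r)$, which contradicts the third equation.

**Step 3.** Remove the joint readout for products.

Split the factors of $P$ into $\lceil\sqrt n\rceil$ batches of $O(\sqrt n)$ factors each. Add one round per batch, without a toss. In that round, each register displays those of its coordinates that the batch uses.

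Round $\ell$ now displays only $r_\ell$. The message $a_{\ell+1}$ must contain the target $f_\ell(r_\ell)$ and a running product equal to one. Each later message must repeat the target and multiply the running product by the value of the batch at the copied coordinates. The last predicate also checks that the product equals the target.

These conditions enforce the third equation of (2), and they can be met whenever it holds. The new messages have $O(\sqrt n\log q)$ bits. ∎

### B.5 Proof of Theorem 4.2(b)

**Step 1.** Show that fewer than $h^\ell$ evaluations reveal nothing about $\Sigma(P)$.

Let $Y\subset\mathbb F_q^\ell$ have fewer than $h^\ell$ points. By dimension counting, some nonzero polynomial $Q$ with degree less than $h$ in each variable vanishes on $Y$. Such a polynomial is determined by its values on $B^\ell$, so $Q(y)\ne0$ for some $y\in B^\ell$.

Multiply $Q/Q(y)$ by the Lagrange polynomial of $y$ on $B^\ell$. The product $Q_Y$ has degree at most $2(h-1)\le\delta$ in each variable. It vanishes on $Y$ and satisfies $\Sigma(Q_Y)=1$.

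Let $\mathcal P_\sigma=\{P\in\mathcal P:\Sigma(P)=\sigma\}$. The map $P\mapsto P+Q_Y$ is a bijection from $\mathcal P_0$ to $\mathcal P_1$ that preserves the values on $Y$. So each transcript of a deterministic adaptive algorithm with fewer than $h^\ell$ evaluations is equally likely under the uniform distributions on $\mathcal P_0$ and $\mathcal P_1$. By averaging, the same holds for randomized algorithms.

**Step 2.** Apply this to a learner.

Choose $\Gamma$ with $s(\Gamma)=s$. Embed the joint verifier of Lemma 4.4 with $k=s$, and put $\varepsilon=\gamma^D2^{-\ell}/2$. In the version with binary actions, take $\gamma=1-1/D$. In either version,
$$N=2^{n/s+o(n)},\qquad A,\ H,\ D,\ 1/\varepsilon\le2^{o(n)} .$$

An $\varepsilon$-optimal learner fails to pass with probability at most $2^{-\ell}/2$ when $P\in\mathcal P_0$. It fails with probability at least $2^{-\ell}$ when $P\in\mathcal P_1$.

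If the learner makes at most $c$ calls per decision, a run of $D$ bags can be simulated with at most $JD(c+1)$ evaluations of $P$. Step 1 then forces $JD(c+1)\ge h^\ell\ge2^n$. Hence $c\ge N^{s-o(1)}$, while $\Lambda=N^{o(1)}$. ∎

### B.6 Proof of Theorem 4.2(c)

Suppose that a learner runs in time $N^{p-\eta}\Lambda$, where we may assume $0<\eta<1$. Fix any $\kappa$. We give an algorithm for $\kappa$-SAT on $n$ variables.

**Step 1.** Make the formula sparse.

We use the sparsification lemma of Impagliazzo et al. (2001). For every $\kappa$ and $\theta>0$ there is a constant $c$ with the following property. Any $\kappa$-CNF on $n$ variables can be rewritten, in time $2^{\theta n}n^{O(1)}$, as a disjunction of at most $2^{\theta n}$ $\kappa$-CNFs on the same variables, each with at most $cn$ clauses.

Take $\theta=\eta/(2p)$. In each resulting formula, at most $\kappa cn/\log_2n=o(n)$ variables occur in more than $\log_2n$ clauses. Try all assignments to these variables. This leaves $2^{\theta n+o(n)}$ formulas, each with $O(n)$ clauses and at most $\log_2n$ occurrences of each variable.

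**Step 2.** Turn one such formula into a polynomial.

Pad the variables and split them into $\ell$ blocks of $b$ bits. Identify the assignments of a block with $B$. For a clause $\psi$ and a block $i$ that it touches, let $\chi_{\psi,i}$ be the polynomial of degree less than $h$ that indicates, on $B$, that all literals of $\psi$ in block $i$ are false. Let $\omega_1,\dots,\omega_\ell$ be independent uniform polynomials of degree less than $h$. Put
$$P(y)=\prod_{i=1}^{\ell}\omega_i(y_i)\ \prod_{\psi}\Big(1-\prod_{i\text{ touched by }\psi}\chi_{\psi,i}(y_i)\Big).$$

For large $n$, the degree in each variable is at most $(h-1)(1+b\log_2n)\le\delta$. There are $O(n)$ factors, and each depends on at most $\kappa$ variables. Moreover,
$$\Sigma(P)=\sum_{y\in B^\ell\text{ satisfying}}\ \prod_{i=1}^\ell\omega_i(y_i).$$

If the formula is unsatisfiable, then $\Sigma(P)=0$. Otherwise, $\Sigma(P)$ is the contraction of a nonzero tensor with $\ell$ independent uniform vectors in $\mathbb F_q^B$. Each contraction leaves a nonzero tensor with probability at least $1-1/q$. Hence $\Sigma(P)\ne0$ with probability at least $2^{-\ell}$.

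**Step 3.** Decide the formula with the learner.

Choose $\Gamma$ with $p(\Gamma)=p$. Draw $P$, embed the second verifier of Lemma 4.4 with $k=p$, and put $\varepsilon=\gamma^D4^{-\ell}/4$. In the version with binary actions, take $\gamma=1-1/D$. Then $N=2^{n/p+o(n)}$, and $A$, $H$, $D$ and $1/\varepsilon$ are at most $2^{o(n)}$.

Run the learner for $D$ bags, answering each call in time polynomial in $n$. This takes time $2^{(1-\eta/p)n+o(n)}$. The run fails to pass with probability at most $4^{-\ell}/4$ if the formula is unsatisfiable. It fails with probability at least $2^{-\ell}\cdot2^{-\ell}=4^{-\ell}$ if the formula is satisfiable.

Repeat the experiment $O(n4^\ell)=2^{o(n)}$ times, with a fresh $P$ each time, and compare the failure frequency with $4^{-\ell}/2$. By a Chernoff bound, this decides the formula with error at most $4^{-n}$.

A union bound covers all the formulas from Step 1. The total time is $2^{(1-\eta/(2p))n+o(n)}$. The saving $\eta/(2p)$ does not depend on $\kappa$, which contradicts SETH. ∎
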